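# The Cost of Eigenvalue Enclosures in Branch and Bound Minimization of the Spectral Abscissa

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jansson and Knüppel minimized the largest real part of the eigenvalues of a parameter dependent matrix by branch and bound, using Gerschgorin discs in an approximate eigenvector basis. We determine how far this approach can be improved. We assume $n\ge3$ parameters and a unique, interior, nondegenerate global minimum point which has a multiple rightmost eigenvalue and is in general position with respect to the coordinate axes. We find the exact order of the number of boxes needed for accuracy $\varepsilon$ by the best method which isolates a group of eigenvalues and bounds all their real parts from below. Gerschgorin discs in a suitable approximate eigenvector basis attain this order. For a nonempty open set of affine matrix families it is $\varepsilon^{-n(n-1)/2}\log(1/\varepsilon)$, and for the two-mass-spring benchmark it is $\varepsilon^{-10}\log(1/\varepsilon)$. In both cases a derivative-free bound based on power sums needs only $O(\log(1/\varepsilon))$ boxes. The upper estimates assume exact arithmetic.

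**Mathematics Subject Classifications (2020)** 90C26, 65G40, 15A42.

**Key words:** Global optimization, inclusion functions, spectral abscissa, cluster problem.

## 1. Introduction

Making a linear system as stable as possible leads to the bound constrained problem

$$\operatorname{Min}\{f(x)\mid x\in X\},\qquad f(x):=\max\{\operatorname{Re}\lambda\mid \det(\lambda I-M(x))=0\},\tag{1}$$

where $X\subseteq\mathbb R^n$ is a box and $M(x)\in\mathbb R^{m\times m}$ depends smoothly on $x$. The function $f$ is the *spectral abscissa*, and its minimum is denoted by $f^*$.

Jansson and Knüppel [12] use (1) to show that their branch and bound algorithm can handle nondifferentiable, implicitly defined functions. They obtain an inclusion function by applying Gerschgorin's theorem to $V^{-1}M(x)V$, where $V$ is an approximate eigenvector matrix. Their two instances have two parameters and nearly diagonal matrices, and each reported run uses fewer than 150 evaluations of the inclusion function. Their convergence theorems give no rates. Branch and bound methods for related stability problems are described by Balakrishnan and Boyd [2].

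Burke, Lewis and Overton [5], [6] later showed that solutions of (1) can have nontrivial Jordan blocks which persist under perturbation of the problem. Near such a solution $f$ is not Lipschitz, so the complexity results for Lipschitz optimization [1], [10] do not apply. The analyses of the cluster problem by Du and Kearfott [9], Wechsung, Schaber and Barton [14], and Kannan and Barton [13] estimate the number of boxes from above, using the convergence order of the bounds. For Example 1 below, that kind of estimate gives $O(\varepsilon^{-n^2})$. It says nothing about what better eigenvalue enclosures could achieve.

Our goal is to settle this question for nondegenerate minimum points with a multiple rightmost eigenvalue, in general position and with $n\ge3$. Under these conditions, stated precisely in Assumption $(*)$, we prove three results.

- Every method which isolates a group of eigenvalues and bounds all their real parts from below needs at least $c\,\varepsilon^{-\theta}\Lambda(\varepsilon)$ boxes. The exponent $\theta$ and the factor $\Lambda$ are explicit. This holds for every partition into boxes, even if the enclosures have no overestimation.
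- Gerschgorin's theorem attains this order if $V$ is the eigenvector matrix of a suitably perturbed midpoint matrix.
- A bound which uses power sums of a group of eigenvalues has a strictly smaller exponent. In the sharp case ($d=0$ below) it needs only logarithmically many boxes.

The exponent can be as large as $(n^2-n+1)/2$, whereas a uniform grid has exponent $n$ for a Lipschitz function. We know of no earlier lower bound of this kind for (1).

Section 2 describes the bounding methods. Section 3 contains the three theorems and their proofs. Examples follow in Section 4 and conclusions in Section 5.

## 2. The Methods

We write $w(Y)$ for the largest edge length of a box $Y$, and $\operatorname{mid}(Y)$ for its midpoint. Further, $\|\cdot\|$ is the spectral norm, $|\cdot|$ is the maximum norm of a vector, and

$$p(z,x):=\det(zI-M(x)).$$

After scaling, $\|M(x)\|\le1$ on $X$. We assume that a constant $L>0$ is available with

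$$\|M(x)-A\|\le\delta\quad(x\in Y),\qquad A:=M(\operatorname{mid}(Y)),\quad\delta:=L\,w(Y).$$

Positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, may depend on $M$, $X$ and $L$. They do not depend on $\varepsilon$, on $Y$, or on the bounding method.

A *lower bound function* assigns to each box $Y\subseteq X$ a number $\underline F(Y)\le\min_Y f$. We measure its cost in two ways.

- $N(\underline F,\varepsilon)$ is the least number of boxes $Y\subseteq X$ with $\underline F(Y)\ge f^*-\varepsilon$ which cover $X$.
- $B(\underline F,\varepsilon)$ is the number of boxes generated by bisecting in cyclic coordinate order, where a box is bisected exactly if $\underline F(Y)<f^*-\varepsilon$.

Clearly $N\le B$. When a branch and bound algorithm such as that of [12] stops with a gap of at most $\varepsilon$, it has constructed such a covering. Hence it has evaluated $\underline F$ at least $N$ times, whatever its branching rule and local searches. Conversely, cyclic bisection of a box with the smallest lower bound reaches the bound $f^*-\varepsilon$ within $B$ evaluations, without knowledge of $f^*$.

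### 2.1. Isolating bounds

Let

$$\Sigma(Y):=\{(x,\lambda)\in Y\times\mathbb C\mid p(\lambda,x)=0\}.$$

We call $\underline F$ *isolating* if for every $Y$ there is a nonempty set $Z\subseteq\Sigma(Y)$, both open and closed in $\Sigma(Y)$, such that

$$\operatorname{Re}\lambda\ge\underline F(Y)\quad\text{for all }(x,\lambda)\in Z.\tag{2}$$

The projection of $Z$ to $Y$ is compact, and it is open in $Y$ by continuity of the eigenvalues. Hence $Z$ contains a point $(x,\lambda)$ for **every** $x\in Y$.

REMARKS.

1. Suppose that all spectra over $Y$ are enclosed in finitely many disjoint compact sets. The least real part in a set which contains an eigenvalue is then an isolating bound. This covers Gerschgorin discs after any similarity transformation, Brauer's ovals, Bauer–Fike discs, and structured or unstructured pseudospectra.

2. The definition also covers enclosures of a branch of simple eigenvalues, contours which move with $x$ and avoid the spectrum, and inertia tests which show that no eigenvalue meets a vertical line.

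3. The property is preserved by downward rounding, by taking the best of several bounds, and by inheriting a bound from a larger box.

### 2.2. The Gerschgorin bound

Let $0<\delta<1$. Suppose that $A+\delta G$ has distinct eigenvalues $\tilde\lambda_l$, and let $V$ be its eigenvector matrix with columns of Euclidean length one. The Euclidean length $\kappa_l$ of row $l$ of $V^{-1}$ is the condition number of $\tilde\lambda_l$. For $x\in Y$, the Gerschgorin discs of $V^{-1}M(x)V$ lie in the discs

$$|z-\tilde\lambda_l|\le m(1+\|G\|)\,\delta\,\kappa_l,\qquad l=1,\dots,m.\tag{3}$$

Each connected component of their union $\mathcal G$ therefore contains an eigenvalue of $M(x)$. We take the least real part in each component, and define $\underline F_G(Y)$ as the largest of these numbers. For $\delta\ge1$ we put $\underline F_G(Y):=-1$, and at a point we use the value of $f$. This bound is isolating.

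It remains to choose $G$. Following an idea of Davies [8], we draw its entries independently from the complex Gaussian distribution with mean $0$ and variance $1/m$. The eigenvalues are then distinct almost surely. Banks, Kulkarni, Mukherjee and Srivastava [3, Theorem 1.5] proved that, for $\|A\|\le1$, $0<\delta<1$ and every open set $O\subseteq\mathbb C$,

$$\mathbb E\sum_{\tilde\lambda_l\in O}\kappa_l^2\le\frac{m^2}{\pi\delta^2}\operatorname{area}(O).\tag{4}$$

Let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of $A$, and define $\rho_i\in(0,1)$ by $\prod_{l=1}^m(\rho_i+|\lambda_i-\lambda_l|)=\delta$.

LEMMA 1. *There is a constant $C_m\ge1$, depending only on $m$, such that with probability at least $1/2$ each disc (3) lies in one of the discs $|z-\lambda_i|\le C_m\rho_i$.*

*Proof.* In this proof all constants depend only on $m$. Since $\mathbb E\|G\|^2\le m$, we have $\|G\|\le2\sqrt m$ with probability at least $3/4$. In that event every eigenvalue $\tilde\lambda$ of $A+\delta G$ satisfies $|\det(\tilde\lambda I-A)|\le C\delta$.

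Let $\lambda_i$ be nearest to $\tilde\lambda$, at distance $\varrho$. Then $|\tilde\lambda-\lambda_l|\ge(\varrho+|\lambda_i-\lambda_l|)/3$ for all $l$. If $\varrho\ge\rho_i$, the determinant therefore has modulus at least $3^{-m}\delta\varrho/\rho_i$. Hence $\varrho<C'\rho_i$.

Apply (4) and Markov's inequality to the $m$ discs $|z-\lambda_i|<C'\rho_i$. With probability at least $3/4$, for all $i$, every $\tilde\lambda_l$ in the $i$-th disc has $\delta\kappa_l\le2m^{3/2}C'\rho_i$. Together with (3), this proves the lemma. ■

From now on $G$ is any matrix with the property in Lemma 1. The property can be checked directly, and at most two trials are needed on average.

LEMMA 2. *Let $x\in Y$, let $\lambda_1(x),\dots,\lambda_m(x)$ be the eigenvalues of $M(x)$, and let $\lambda$ be a rightmost one. If $0<s\le f(x)-\underline F_G(Y)$, then*

$$\prod_{l=1}^m\bigl(s+|\lambda-\lambda_l(x)|\bigr)\le C\,w(Y).\tag{5}$$

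*In particular, $\underline F_G(Y)\ge f(x)-C\,w(Y)^{1/m}$.*

*Proof.* Only the case $0<\delta<1$ needs an argument. By Lemma 1, $\mathcal G$ is uniformly bounded and $|\det(zI-A)|\le C_m^m\delta$ on $\mathcal G$. Hence $|p(z,x)|\le C\delta$ on $\mathcal G$.

The component containing $\lambda$ has a point with real part at most $\underline F_G(Y)$. It therefore meets every circle about $\lambda$ of radius $\varrho\le s$. Choose $\varrho\in[0,s]$ at distance at least $s/(4m)$ from all the numbers $d_l:=|\lambda-\lambda_l(x)|$. A point $z\in\mathcal G$ on this circle satisfies

$$|z-\lambda_l(x)|\ge\max\{s/(4m),\,d_l-s\}\ge c\,(s+d_l).$$

Multiplying these inequalities gives (5). ■

Thus $\underline F_G$ satisfies the convergence condition (12) of [12], also at defective matrices.

### 2.3. The trace bound

A *centered polynomial* has the form

$$q(z)=z^k+a_2z^{k-2}+\dots+a_k .$$

Let $\alpha(a)\ge0$ be the largest real part of its zeros, and let $S_l$ be the sum of their $l$-th powers. By Newton's identities, $(a_2,\dots,a_k)$ and $(S_2,\dots,S_k)$ are polynomial functions of each other, with

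$$S_2=-2a_2,\qquad S_l=-l\,a_l+O(|a|^2)\quad(a\to0).\tag{6}$$

Put $\psi:=0$ for $k=1$, and otherwise

$$\psi(a):=\left(\frac{\max_{2\le l\le k}|S_l|^{2/l}+\operatorname{Re}S_2}{2k(k-1)}\right)^{1/2}.\tag{7}$$

For real zeros, the next lemma is a trace inequality of Wolkowicz and Styan [15].

LEMMA 3. *For every centered polynomial with complex coefficients, $\psi(a)\le\alpha(a)$.*

*Proof.* Let $z_i$ be the zeros and $\xi_i$ their real parts. Since $|S_l|^{2/l}\le\sum|z_i|^2$, the numerator in (7) is at most $2\sum\xi_i^2$. The $\xi_i$ have sum zero, so they lie in $[-(k-1)\alpha,\alpha]$. Summing $(\alpha-\xi_i)(\xi_i+(k-1)\alpha)\ge0$ gives $\sum\xi_i^2\le k(k-1)\alpha^2$. ■

For $0<\delta<1$ we compute a bound as follows.

1. For each eigenvalue $\lambda$ of $A$, list the distinct distances $0=d_1<\dots<d_e$ from $\lambda$ to the eigenvalues of $A$, and put $d_{e+1}:=d_e+1$. Consider the circles about $\lambda$ of radius $(d_i+d_{i+1})/2$. On such a circle, $\|(zI-A)^{-1}\|\le R:=5^{m-1}((d_{i+1}-d_i)/2)^{-m}$. Keep the circle if $R\delta\le1/2$.

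2. A kept circle encloses the same number $k\ge1$ of eigenvalues for all $x\in Y$. The sum of their $l$-th powers is $\frac1{2\pi \mathrm i}\oint z^l\operatorname{tr}(zI-M(x))^{-1}dz$. By the resolvent identity, it differs from its value for $A$ by at most $5m4^lR^2\delta$. From these enclosures for $l\le k$, compute by interval arithmetic rectangles containing the mean $t$ of the enclosed eigenvalues and their power sums $S_2,\dots,S_k$ about this mean.

3. In these rectangles, choose $\hat t$ with least real part, $\hat S_2$ with least real part and least absolute imaginary part, and $\hat S_l$ with least modulus for $l\ge3$. Let $\hat a$ correspond to $\hat S$, and record $\operatorname{Re}\hat t+\psi(\hat a)$.

The function $|S_2|+\operatorname{Re}S_2$ is nondecreasing in $\operatorname{Re}S_2$ and in $|\operatorname{Im}S_2|$. Hence step 3 minimizes (7) over the rectangles, and by Lemma 3 each recorded number is a lower bound for $f$ on $Y$. We define $\underline F_T(Y)$ as the maximum of $\underline F_G(Y)$ and the recorded numbers, if any. At most $m^2$ circles occur. No derivatives and no information about the minimum point are used.

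## 3. Convergence

Let $x^*$ be a global minimum point. Let $\mu_1,\dots,\mu_r$ be the distinct eigenvalues of $M(x^*)$ with real part $f^*$ and nonnegative imaginary part, and let $k_j$ be their algebraic multiplicities. Put $\mathbb K_j:=\mathbb R$, $\beta_j:=1$ if $\mu_j$ is real, and $\mathbb K_j:=\mathbb C$, $\beta_j:=2$ otherwise.

For $x$ near $x^*$, the $k_j$ eigenvalues near $\mu_j$ form *group $j$*. Let $t_j(x)$ be their mean. After subtraction of $t_j(x)$ they are the zeros of a centered polynomial $q_j$, with coefficients $a_j=(a_{j2},\dots,a_{jk_j})$. The contour integrals above show that $t_j$ and $a_{jl}$ are smooth functions with values in $\mathbb K_j$. Put

$$\tau_j:=\operatorname{Re}t_j-f^*,\qquad u:=(\tau_j-\tau_1)_{j=2}^r,\qquad a:=(a_1,\dots,a_r).$$

Near $x^*$ we then have $f-f^*=\max_j(\tau_j+\alpha(a_j))$.

ASSUMPTION $(*)$. We have $n\ge3$. The global minimum point $x^*$ is unique and lies in the interior of $X$, and some $k_j$ is at least $2$. Moreover:

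(A1) The derivative of $x\mapsto(u,a)$ at $x^*$ is surjective. Thus $\{u=0,\,a=0\}$ is locally a manifold of dimension

$$d:=n-(r-1)-\sum_j\beta_j(k_j-1).\tag{8}$$

(A2) There are $\omega_j>0$ with sum one and $\gamma_{jl}\in\mathbb K_j$, with $\operatorname{Re}\gamma_{j2}>0$ whenever $k_j\ge2$, such that

$$Q:=\sum_j\omega_j\tau_j-\sum_{j,l}\operatorname{Re}(\gamma_{jl}a_{jl})$$

is stationary at $x^*$, and its restriction to this manifold has a positive definite Hessian at $x^*$.

(A3) For each $j$ with $k_j\ge2$, the numbers $g_i:=\partial a_{jk_j}/\partial x_i\,(x^*)$ are nonzero. If $\mu_j$ is not real, then $1,g_1,\dots,g_n$ are pairwise linearly independent over $\mathbb R$.

Conditions (A1) and (A2) express nondegeneracy and are modelled on [6]. Condition (A3) expresses general position. Given (A1), it holds for almost every orientation of the axes, and it is needed only in Theorem 1.

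To state the rates, define

$$T_j:=\frac{\beta_j(k_j-1)(k_j+2)}2,\qquad v_j:=\begin{cases}\lfloor(k_j+1)^2/4\rfloor-1&\text{if }\beta_j=1,\\ (k_j-1)(k_j+3)/2&\text{if }\beta_j=2,\end{cases}$$

$$E_j:=\frac d2+r-1+\sum_{i\ne j}v_i,\qquad\theta_j:=nk_j-T_j-E_j,\qquad\theta:=\max_j\theta_j.\tag{9}$$

By (8), the integer $\nu:=\max_j\beta_jk_j-n$ is at most $2$. Put

$$\Lambda(\varepsilon):=\begin{cases}1&\text{if }\nu\le0,\\ \log(1/\varepsilon)&\text{if }\nu=1,\\ \varepsilon^{-1/2}&\text{if }\nu=2.\end{cases}\tag{10}$$

We record three facts about these numbers. Let $k=k_j$ be the largest multiplicity.

- Since $v_i\le\beta_i(k_i-1)k$, formula (8) gives $\theta_j\ge\beta_j(k-1)(k-2)/2+(r-1)(k-1)+d(k-\frac12)$. As $n\ge3$, it follows that $\theta>0$ and $\theta\ge3d/2$.
- If $k_i=1$, then $\theta_j-\theta_i=n(k-1)-(T_j-v_j)>0$, because $T_j-v_j\le(k^2-1)/2$ and $k\le n+1$. So the maximum in (9) is attained only by multiple eigenvalues.
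- If $\nu\ge1$, then (8) shows that only one $\mu_j$ is multiple. It attains the maxima defining both $\theta$ and $\nu$.

By (A1), we can complete $(u,a)$ to local coordinates $(y,u,a)$ with $y\in\mathbb R^d$ and $y(x^*)=0$. Volumes in these coordinates and in $x$ agree up to constant factors. By (A2),

$$Q(y,u,a)=Q(y,0,0)+o(|u|+|a|)\quad(x\to x^*),\qquad Q(y,0,0)\asymp|y|^2.\tag{11}$$

Growth estimates for $f$ of the following kind are known from variational analysis [5]–[7]. We need one for the smaller function built from $\psi$.

LEMMA 4. *For arbitrary $\tau\in\mathbb R^r$ and all sufficiently small complex $a$,*

$$\max_j(\tau_j+\psi(a_j))\ge\sum_j\omega_j\tau_j-\sum_{j,l}\operatorname{Re}(\gamma_{jl}a_{jl})+c\,(|u|+|a|).\tag{12}$$

*Consequently, near $x^*$,*

$$f(x)-f^*\ge c\,(|y|^2+|u|+|a|).\tag{13}$$

*Proof.* Put $b_j:=\tau_j+\psi(a_j)$ and $c_1:=\frac12\min\omega_j$. We have

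$$\max b_j\ge\sum\omega_jb_j+c_1(\max b_j-\min b_j),\qquad\max b_j-\min b_j\ge|u|-\sum\psi(a_j).$$

Hence $\max b_j\ge\sum\omega_j\tau_j+c_1|u|+c_1\sum\psi(a_j)$. It remains to show, for a single group with $k\ge2$ and small $a$, that

$$\operatorname{Re}\sum_l\gamma_la_l+c_1\psi(a)\ge c|a|.$$

If this fails, there is a sequence $a\to0$ along which $a/|a|\to e$, $\psi(a)=O(|a|)$, and $\operatorname{Re}\sum\gamma_le_l\le0$. By (7), $S_l=O(|a|^{3/2})$ for $l\ge3$, so $e_l=0$ by (6). Also $|a_2|-\operatorname{Re}a_2=O(|a|^2)$, so $e_2=1$. This contradicts $\operatorname{Re}\gamma_2>0$ and proves (12). Lemma 3 and (11) now give (13). ■

Let $\mathcal A_j(s)$ be the set of coefficient vectors in $\mathbb K_j^{k_j-1}$ for which all zeros satisfy $|\operatorname{Re}z|\le s$ and $|\operatorname{Im}z|\le\sqrt s$.

We shall use the classical change of variables from coefficients to zeros,

$$da_j=\text{const}\cdot|\Delta|^{\beta_j}\,dz,\qquad\Delta:=\prod_{i<l}(z_i-z_l).\tag{14}$$

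Here $dz$ is Lebesgue measure on the configurations with sum zero, and the map from zeros to coefficients is at most $k_j!$ to one. In the real case, each possible number of conjugate pairs is treated separately.

LEMMA 5. *For small $s>0$:*

1. *$\operatorname{vol}\mathcal A_j(s)\asymp s^{v_j}$.*
2. *If $f(x)-f^*\le s$, then $|y|\le C\sqrt s$, $|u|\le Cs$, and $a_j\in\mathcal A_j(Cs)$ for all $j$.*

*Proof.* 1. Write $k=k_j$. We always have $|\Delta|\le Cs^{k(k-1)/4}$. In the complex case the configurations have measure $\asymp s^{3(k-1)/2}$. In the real case with $h$ conjugate pairs they have measure $\asymp s^{k-1-h/2}$, which is largest for $h=\lfloor k/2\rfloor$. For this $h$, and in the complex case, a fixed fraction of the configurations have imaginary parts mutually separated by $c\sqrt s$. There the bound on $|\Delta|$ is attained up to a constant. Now apply (14).

2. By uniqueness, $x$ is near $x^*$, and (13) bounds $y$, $u$ and $a$. By (11) and the definition of $Q$, we get $\tau_j=O(s)$. Hence $\alpha(a_j)\le s-\tau_j=O(s)$. The zeros of $q_j$ have sum zero, so all their real parts are $O(s)$. Finally, $\sum(\operatorname{Im}z_l)^2=\sum(\operatorname{Re}z_l)^2+2\operatorname{Re}a_{j2}=O(s)$. ■

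Our first theorem is the lower bound. Its proof shows that a very small change of $x$ joins all eigenvalues which could certify the bound to an eigenvalue which lies too far left.

THEOREM 1. *Under Assumption $(*)$ there are $c,\varepsilon_0>0$ such that every isolating lower bound function satisfies*

$$N(\underline F,\varepsilon)\ge c\,\varepsilon^{-\theta}\Lambda(\varepsilon)\qquad(0<\varepsilon<\varepsilon_0).$$

*Proof.* Fix $j$ with $\theta_j=\theta$, and write $k,\beta,\mathbb K$ for $k_j,\beta_j,\mathbb K_j$. Then $k\ge2$.

*Step 1: the test sets.* We divide the zeros of $q_j$ into $k'$ *inner* and $k-k'$ *outer* zeros, and introduce a scale $D$.

- If $\nu\le0$, all zeros are inner, and the only scale is $D=\varepsilon$.
- If $\nu\ge1$, then $D$ runs through the powers of two in $[\varepsilon^{3/4},\varepsilon^{1/2}]$. For $\beta=2$ there is one outer zero $z_0$. For $\beta=1$, where $k=n+1\ge4$, the outer zeros are $z_0,\bar z_0$.

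With constants $K_1,K_2$ to be chosen, we require

$$-(K_2+1)\varepsilon\le\operatorname{Re}z_0\le-K_2\varepsilon,\qquad D\le\operatorname{Im}z_0<2D.$$

The inner zeros are $\zeta+\varepsilon\xi_l$, where $-k'\zeta$ is the sum of the outer zeros. The vector $\xi$ ranges over a fixed closed ball in $\{\xi\in\mathbb K^{k'}\mid\sum\xi_l=0\}$ whose points have distinct coordinates; for $k'=1$ it is $0$. Let $\mathcal B_D$ be the resulting set of coefficient vectors. Let $\Omega_D\subseteq X$ be given by

$$|y|\le\sqrt\varepsilon,\quad a_j\in\mathcal B_D,\quad a_i\in\mathcal A_i(\varepsilon),\quad K_1\varepsilon\le\tau_j-\tau_i\le(K_1+1)\varepsilon\quad(i\ne j).$$

Put $w_D:=\varepsilon^{k'}D^{k-k'}$.

Inner zeros have mutual distances $\asymp\varepsilon$, and all other distances between zeros of $q_j$ are $\asymp D$. By (14), $\operatorname{vol}\mathcal B_D$ has order

$$\varepsilon^{T_j},\qquad\varepsilon^{T_j}(D/\varepsilon)^{2k-1},\qquad\varepsilon^{T_j}(D/\varepsilon)^{2k-2}$$

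for $k'=k,\ k-1,\ k-2$, respectively. By Lemma 5, $\operatorname{vol}\Omega_D\asymp\varepsilon^{E_j}\operatorname{vol}\mathcal B_D$. Hence $\operatorname{vol}(\Omega_D)/w_D^n$ has order $\varepsilon^{-\theta}$ if $\nu\le0$, and order $\varepsilon^{-\theta}(D/\varepsilon)^{\nu-1}$ otherwise. In all cases,

$$\sum_D\frac{\operatorname{vol}\Omega_D}{w_D^n}\asymp\varepsilon^{-\theta}\Lambda(\varepsilon).\tag{15}$$

For fixed $K_1,K_2$ and small $\varepsilon$, the zeros of all the centered polynomials have modulus at most $3\sqrt\varepsilon$ on $\Omega_D$. By (11), therefore, $|\sum\omega_i\tau_i|\le C_1\varepsilon$, with $C_1$ independent of $K_1,K_2$. It follows that

$$\tau_i\le(C_1+1-\omega_jK_1)\varepsilon\quad(i\ne j),\qquad|\tau_j|\le(C_1+K_1+1)\varepsilon.$$

Choose $K_1:=(C_1+4)/\omega_j$ and $K_2:=C_1+K_1+3$. Then on $\Omega_D$ every eigenvalue, except the inner ones of group $j$ and their conjugates, has real part at most $f^*-2\varepsilon$.

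*Step 2: joining the inner eigenvalues.* Let $\underline F(Y)\ge f^*-\varepsilon$ and $x\in Y\cap\Omega_D$. Call the coordinate $i$ *free* if $[x_i-Hw_D,\,x_i+Hw_D]\subseteq Y_i$. We claim that, for a sufficiently large constant $H$, fewer than $\beta$ coordinates are free.

Since $\operatorname{Re}(t_j(x)+\zeta)=f^*+O(\varepsilon)$, we can choose $C$ so that the connected set

$$W:=\{z\in\mathbb K\mid|z-t_j(x)-\zeta|\le C\varepsilon\}$$

contains all inner eigenvalues and a point with real part less than $f^*-\varepsilon$. On $W$ we have $p(z,x)=O(w_D)$.

Suppose that $\beta$ coordinates are free, and let $\sigma\in\mathbb R^\beta$ denote a displacement in these coordinates. As $k\ge2$, the derivatives $\partial p/\partial x_i(\mu_j,x^*)$ equal the $g_i$ times a common nonzero factor. By (A3), the derivative $J:\mathbb R^\beta\to\mathbb K$ of $p$ with respect to $\sigma$ at $(\mu_j,x^*)$ is invertible. For $z\in W$, consider

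$$\sigma\mapsto\sigma-J^{-1}p(z,x+\sigma),\qquad|\sigma|\le Hw_D.$$

For small $\varepsilon$ this map has Lipschitz constant at most $1/2$. For large $H$ it maps the cube into itself. Its unique fixed point $\sigma(z)$ is continuous in $z$ and vanishes at the inner eigenvalues. Thus

$$\Gamma:=\{(x+\sigma(z),z)\mid z\in W\}$$

is a connected subset of $\Sigma(Y)$ which contains $(x,\lambda)$ for every inner eigenvalue $\lambda$.

The set $Z$ in (2) contains some point $(x,\lambda)$. By Step 1, $\lambda$ or $\bar\lambda$ is inner. Being open and closed, $Z$ contains $\Gamma$ or its conjugate. Both contain a point whose eigenvalue has real part less than $f^*-\varepsilon$. This contradicts (2) and proves the claim.

Consequently $x$ lies within distance $Hw_D$ of a set $\Phi$, which is a vertex of $Y$ if $\beta=1$, and a line containing an edge of $Y$ if $\beta=2$. There are at most $n2^n$ such sets.

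*Step 3: points near the same $\Phi$.* Let $x\in\Omega_D$ and $\tilde x\in\Omega_{\tilde D}$, with $\tilde D\le D$, both lie within $Hw_D$ of $\Phi$. We claim that

$$|x-\tilde x|=O(w_D).\tag{16}$$

This is clear for a vertex. Let $\Phi$ be a line in direction $i$, and put $\sigma:=x_i-\tilde x_i$. We must show $\sigma=O(w_D)$, and may assume $|\sigma|\ge w_D$. Drop the index $j$, and mark quantities belonging to $\tilde x$ by a tilde. As $\varepsilon\to0$,

$$a_l-\tilde a_l=O(|\sigma|),\qquad a_k-\tilde a_k=g_i\sigma+o(|\sigma|)+O(w_D).\tag{17}$$

*Case 1: $k'=k$.* Both $a_k$ and $\tilde a_k$ are $O(\varepsilon^k)=O(w_D)$, and (17) gives the claim.

*Case 2: $k'=1$, $k=2$.* Here $a_2=-z_0^2$. So $\operatorname{Im}a_2$ and $\operatorname{Im}\tilde a_2$ are $O(\varepsilon D)=O(w_D)$. Take imaginary parts in (17), and use $\operatorname{Im}g_i\ne0$.

*Case 3: $k'=k-1$, $k\ge3$.* Since $z_0=-(k-1)\zeta$, we have $a_2=-\binom k2\zeta^2+O(\varepsilon^2)$. Hence $a_2=-\binom k2\chi^2$ for some $\chi=\zeta+O(\varepsilon)$. Define $\tilde\chi$ likewise. Then $q(\chi)$ and $\tilde q(\tilde\chi)$ are $O(w_D)$.

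Since $\operatorname{Im}\chi\le-cD$ and $\operatorname{Im}\tilde\chi<0$, we have $|\chi+\tilde\chi|\ge cD$. Thus (17) gives $\chi-\tilde\chi=O(|\sigma|/D)$. The derivative of $q$ is $O(D^{k-1})$ on the segment between these points. Therefore

$$q(\tilde\chi)-\tilde q(\tilde\chi)=O(w_D+D^{k-2}|\sigma|).$$

By (17), the left side equals $g_i\sigma+o(|\sigma|)+O(w_D)$. Since $D^{k-2}\to0$, this proves (16).

*Step 4: counting.* If $\nu\ge1$, then $|a_{j2}|\asymp D^2$ on $\Omega_D$, and $w_D=o(D^2)$. So (16) forces $\tilde D\ge cD$. Hence, for each $\Phi$, only boundedly many scales $D$ have points of $\Omega_D$ within $Hw_D$ of $\Phi$. For each such scale, these points form a set of diameter $O(w_D)$. The same holds for the single scale used when $\nu\le0$.

Thus every box with $\underline F(Y)\ge f^*-\varepsilon$ satisfies

$$\sum_D\frac{\operatorname{vol}(Y\cap\Omega_D)}{w_D^n}\le C.$$

Summing over a covering of $X$ and using (15) proves the theorem. ■

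The next theorem shows that neither better enclosures nor better partitions into boxes improve on the order of the Gerschgorin bound.

THEOREM 2. *Under Assumption $(*)$, $B(\underline F_G,\varepsilon)=O(\varepsilon^{-\theta}\Lambda(\varepsilon))$. Hence, as $\varepsilon\to0$,*

$$N(\underline F_G,\varepsilon)\asymp B(\underline F_G,\varepsilon)\asymp\varepsilon^{-\theta}\Lambda(\varepsilon).$$

*Proof.* As in Lipschitz optimization [1], [10], we bound the number of boxes by an integral. Let $P(x)$ be the product in (5) with $s=f(x)-f^*+\varepsilon$, minimized over the rightmost eigenvalues $\lambda$. By Lemma 2, a bisected box satisfies $P\le Cw(Y)$ throughout $Y$. Also $\operatorname{vol}Y\asymp w(Y)^n$, and each bisection halves the volume. The number of bisected boxes is therefore

$$\int_X\ \sum_{\text{bisected }Y\ni x}\frac1{\operatorname{vol}Y}\,dx\le C\int_XP(x)^{-n}\,dx.$$

Points where $f-f^*$ exceeds a fixed small constant contribute $O(1)$. Divide the others into shells $s\le f-f^*+\varepsilon<2s$, for $s=\varepsilon,2\varepsilon,4\varepsilon,\dots$. Divide each shell according to the group $j$ containing $\lambda$ or $\bar\lambda$. On such a part,

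$$P\ge c\prod_{l=1}^{k}(s+|z_1-z_l|),$$

where $k=k_j$ and $z_1,\dots,z_k$ are the suitably numbered zeros of $q_j$.

Use Lemma 5 to integrate over $y$, $u$ and the $a_i$ with $i\ne j$. Then apply (14), and divide the zeros of $q_j$ by $Cs$. The part contributes at most $Cs^{E_j+T_j-nk}I=Cs^{-\theta_j}I$, where

$$I:=\int|\Delta|^{\beta_j}\prod_{l=2}^k\langle z_l-z_1\rangle^{-n}\,dz,\qquad\langle z\rangle:=1+|z|.$$

The integral extends over all configurations with sum zero, $|\operatorname{Re}z_l|\le1$ and $|\operatorname{Im}z_l|\le\varepsilon^{-1/2}$, and over all choices of the distinguished zero $z_1$. Since $\theta_j\le\theta$ and $\theta>0$, we have $\sum_ss^{-\theta_j}=O(\varepsilon^{-\theta})$. It remains to prove $I=O(\Lambda(\varepsilon))$.

*Case 1: $\mu_j$ is not real.* Use the variables $\zeta_l:=z_l-z_1$, ordered by increasing modulus. Then $|\Delta|\le C\prod\langle\zeta_l\rangle^{l-1}$. The real parts are bounded, so

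$$I\le C\prod_{l=2}^k\int_0^{2/\sqrt\varepsilon}\langle\eta\rangle^{2l-2-n}\,d\eta.$$

The exponent is at most $-2$ for $l<k$, and at most $\nu-2$ for $l=k$. This gives the claim.

Now let $\mu_j$ be real, and put $e:=n-k+1\ge0$. Note that $e=0$ implies $\nu=1$. Suppose there are $h$ conjugate pairs, with imaginary parts $\pm\eta_i$, $\eta_i\ge0$, and $b=k-2h$ real zeros. With $\Pi_{il}:=\langle\eta_i-\eta_l\rangle\langle\eta_i+\eta_l\rangle$ we have

$$|\Delta|\le C\prod_i\langle\eta_i\rangle^{1+2b}\prod_{i<l}\Pi_{il}^2.$$

Again the real parts contribute only a constant factor.

*Case 2: $\mu_j$ and $z_1$ are real.* Order $\eta_1\ge\dots\ge\eta_h$. Then $\Pi_{il}\le2\langle\eta_i\rangle^2$ for $i<l$, and the integrand is at most

$$C\prod_i\langle\eta_i\rangle^{1+2b+4(h-i)-2n}=C\prod_i\langle\eta_i\rangle^{3-4i-2e}.$$

Its integral is $O(1)$ for $e\ge1$, and $O(\log(1/\varepsilon))$ for $e=0$.

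*Case 3: $\mu_j$ is real and $z_1$ belongs to the first conjugate pair.* The product in $I$ is at most $\langle\eta_1\rangle^{-n(1+b)}\prod_{i\ge2}\Pi_{1i}^{-n}$. Put $D_i:=\langle\eta_i-\eta_1\rangle$, and order $D_2\ge\dots\ge D_h$. The triangle inequality gives $\Pi_{il}\le4\Pi_{1i}$ for $2\le i<l$, and $\langle\eta_i+\eta_1\rangle\le2D_i\langle\eta_1\rangle$. Up to a constant, the factors assigned to an index $i\ge2$ are thus at most

$$\langle\eta_i\rangle^{1+2b}\,\Pi_{1i}^{2+2(h-i)-n}\le D_i^{3-2i-b-e}\langle\eta_i+\eta_1\rangle^{4-2i+b-e}\le C\,D_i^{3-2i-e}\langle\eta_1\rangle^b.$$

The total exponent of $\langle\eta_1\rangle$ is then

$$1+2b-n(1+b)+(h-1)b=1-n-b(n-h-1)\le-2.$$

Here we used $n\ge3$, and $n\ge2h\ge h+1$ when $b\ge1$. Integration over $\eta_2,\dots,\eta_h$ gives $O(1)$ for $e\ge1$, and $O(\log(1/\varepsilon))$ for $e=0$. The remaining integral over $\eta_1$ is bounded.

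This proves the upper bound. Theorem 1 supplies the lower bound. ■

The trace bound uses the mean and the spread of a group instead of its leftmost member. It therefore escapes Theorem 1.

THEOREM 3. *Under Assumption $(*)$:*

1. *$\underline F_T(Y)\ge f^*-Cw(Y)$ for all boxes $Y\subseteq X$.*
2. *At a depth of cyclic bisection where the boxes have width $w$, only $O(w^{-d/2})$ boxes satisfy $\underline F_T(Y)\le f^*$.*
3. *$B(\underline F_T,\varepsilon)=O(\log(1/\varepsilon))$ if $d=0$, and $B(\underline F_T,\varepsilon)=O(\varepsilon^{-d/2})$ if $d>0$.*

*Proof.* It suffices to consider small boxes. Fix a small neighborhood $U$ of $x^*$. If $Y\not\subseteq U$, then $Y$ contains a point with $f\ge f^*+c$, and Lemma 2 gives $\underline F_T(Y)>f^*$.

Let $Y\subseteq U$. For each $j$, one of the circles in Section 2.3 encloses exactly group $j$ and has $R\le C$. This circle is kept, and its rectangles have width $O(w(Y))$. Hence

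$$\underline F_T(Y)-f^*\ge\max_j(\hat\tau_j+\psi(\hat a_j)),$$

where $(\hat\tau,\hat a)$ differs from $(\tau(x),a(x))$ by $O(w(Y))$ for every $x\in Y$. Apply (12) at $(\hat\tau,\hat a)$. Its right side is Lipschitz in $(\tau,a)$, so (11) yields

$$\underline F_T(Y)-f^*\ge c\,(|y|^2+|u|+|a|)-Cw(Y)\qquad\text{for every }x\in Y.$$

This proves 1. The boxes in 2. lie in the set $|y|^2+|u|+|a|\le Cw$, whose volume is $O(w^{n-d/2})$. This proves 2. By 1., only boxes of width at least $c\varepsilon$ are bisected. Summing 2. over their depths gives 3. ■

Recall that $\theta>0$ and $\theta\ge3d/2$, so the improvement over every isolating bound is always a positive power of $1/\varepsilon$.

Statement 2. also applies to the basic algorithm of [12] as it stands. Suppose its upper bound has reached $f^*$, as Theorem 4 of [12] provides under its assumption on the descent method. Then for $d=0$ its list of boxes stays bounded when $\underline F_T$ is used.

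## 4. Examples

We use the following elementary fact. If all zeros of a real monic polynomial have nonpositive real parts, then its coefficients are nonnegative. If in addition the two coefficients after the leading one vanish, then all zeros are $0$. Indeed, their sum vanishes, so they are purely imaginary, and the sum of their squares vanishes too.

EXAMPLE 1: An open set of affine problems. Let $n\ge3$, $X=[-1,1]^n$ and $b_i:=x_1+\dots+x_i$. Let $M(x)$ be the companion matrix of

$$z^{n+1}+b_1(z^n-z^{n-1})+b_2z^{n-2}+\dots+b_n.\tag{18}$$

This is essentially the example of [5] in other coordinates. By the fact above, $f(x)\le0$ only for $x=0$. Hence $x^*=0$, $r=1$, $k=n+1$ and $d=0$. We have

$$t=-\frac{b_1}{n+1},\qquad a_2=-b_1+O(|b|^2),\qquad a_l=b_{l-1}+O(|b|^2)\quad(l\ge3).$$

So Assumption $(*)$ holds, with $\gamma_2=1/(n+1)$, the other $\gamma_l$ zero, and all $g_i=1$. Here $\nu=1$, and the optimal order for isolating bounds is

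$$\varepsilon^{-n(n-1)/2}\log(1/\varepsilon).\tag{19}$$

The same holds for every sufficiently close affine family of real $(n+1)\times(n+1)$ matrices. Indeed, $t$ and $a$ are polynomials in the entries. The inverse function theorem gives a point $\tilde x$ near $0$ with $a(\tilde x)=0$, and (A1)–(A3) hold there by continuity.

It remains to check that $\tilde x$ is the unique global minimum point. On a fixed small ball about $0$, Lemma 3 and (12), with the unperturbed $\gamma_2$, give $f\ge t-\gamma_2a_2+c|a|$. There $|a(x)|\ge c'|x-\tilde x|$. The gradient of $t-\gamma_2a_2$ is arbitrarily small if the ball and the perturbation are small. Hence $f(x)>f(\tilde x)$ for $x\ne\tilde x$ in the ball. Outside the ball this follows from continuity of the eigenvalues.

EXAMPLE 2: The two-mass-spring system. The design of a second order controller for this benchmark leads to the companion matrix of

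$$p(z,x)=(z^4+2z^2)(z^2+x_1z+x_2)+x_3z^2+x_4z+x_5.$$

Henrion and Overton [11] showed that the point $x^*$ with $p(z,x^*)=(z-\mu)^6$, $\mu=-\sqrt{15}/5$, is a sharp local minimum point. For global optimality see also [4]. Let $X$ be any box containing $x^*$ in its interior. We verify Assumption $(*)$ directly.

The family consists of all real polynomials $z^6+c_1z^5+\dots+c_6$ with $c_3=2c_1$. If $p(z+\mu,x)=z^6+b_1z^5+\dots+b_6$, this relation reads

$$4b_1+4|\mu|b_2+b_3=0.$$

By the fact above, $f(x)\le\mu$ only for $x=x^*$.

In terms of $t$ and $a$, the relation reads $20t^3-12t=a_3-4ta_2$. Thus $a_2,\dots,a_6$ are local coordinates, and at $x^*$

$$dt=-\frac\mu6\,da_2+\frac1{24}\,da_3.$$

This gives (A1) and (A2). The $g_i$ are $\mu^5+2\mu^3$, $\mu^4+2\mu^2$, $\mu^2$, $\mu$ and $1$, so (A3) holds in the given coordinates. The optimal order for isolating bounds is (19) with $n=5$.

EXAMPLE 3: The largest exponent. Since $v_i\ge\beta_i(k_i-1)/2$, formula (8) gives $E_j\ge(n-\beta_j(k_j-1))/2$. Therefore

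$$\theta_j\le\frac{n^2-n+1}2-\frac{(n-k_j)^2}2-\frac{(\beta_j-1)(k_j^2-1)}2.$$

If $\nu\ge1$, the multiple eigenvalue is either real with $k_j=n+1$, or nonreal. In both cases the subtracted terms absorb $\Lambda$. Hence the order in Theorem 2 never exceeds $\varepsilon^{-(n^2-n+1)/2}$.

This order occurs. Take (18) with $n-1$ in place of $n$, but put $b_{n-1}:=x_1+\dots+x_n$, and add $x_n^2I$ to the companion matrix. The calculation of Example 1 verifies Assumption $(*)$ on $[-1,1]^n$, with $r=1$, $k=n$ and $d=1$. Formula (9) gives $\theta=(n^2-n+1)/2$.

## 5. Conclusion

Under Assumption $(*)$ we have determined the number of boxes needed to minimize the spectral abscissa by isolating eigenvalues. The examples give the following comparison.

| Problem | Best isolating bound (exact order, attained by $\underline F_G$) | Trace bound $\underline F_T$ |
|---|---|---|
| Example 1 | $\varepsilon^{-n(n-1)/2}\log(1/\varepsilon)$ | $O(\log(1/\varepsilon))$ |
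| Example 2 | $\varepsilon^{-10}\log(1/\varepsilon)$ | $O(\log(1/\varepsilon))$ |
| Example 3 | $\varepsilon^{-(n^2-n+1)/2}$ | $O(\varepsilon^{-1/2})$ |

With a suitable choice of $V$, the inclusion function proposed in [12] thus has optimal order within a large class. On these problems a better order requires a bound which is not isolating, and Theorem 3 provides one.

The results are asymptotic for a fixed problem, and the upper estimates assume exact arithmetic. They do not cover boundary minimum points, derogatory rightmost eigenvalues, or $n\le2$, so they make no claim about the two instances computed in [12]. The lower bound concerns boxes in coordinates satisfying (A3). Its analogue for arbitrary convex subregions remains open.

## Appendix. Symbol Index

| Symbol | Meaning |
|---|---|
| $a_j,\ q_j,\ t_j$ | centered coefficients, centered polynomial and mean of group $j$ |
| $\alpha,\ \psi$ | abscissa of a centered polynomial and its lower bound (7) |
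| $B,\ N$ | box counts for cyclic bisection and for the best covering |
| $\beta_j,\ k_j$ | real dimension of $\mathbb K_j$ and multiplicity of $\mu_j$ |
| $d$ | dimension of the manifold $\{u=0,\ a=0\}$ |
| $\underline F_G,\ \underline F_T$ | Gerschgorin bound and trace bound |
| $\theta,\ \Lambda$ | exponent (9) and factor (10) |
| $\Sigma(Y)$ | pairs of a point in $Y$ and an eigenvalue at that point |
| $w(Y)$ | largest edge length of $Y$ |

## References

1. Bachoc, F., Cesari, T. and Gerchinovitz, S. (2021), Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates, *Advances in Neural Information Processing Systems* **34**.
2. Balakrishnan, V. and Boyd, S. (1992), Global optimization in control system analysis and design, *Control and Dynamic Systems* **53**, 1–55.
3. Banks, J., Kulkarni, A., Mukherjee, S. and Srivastava, N. (2021), Gaussian regularization of the pseudospectrum and Davies' conjecture, *Comm. Pure Appl. Math.* **74**, 2114–2131; arXiv:1906.11819.
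4. Blondel, V. D., Gürbüzbalaban, M., Megretski, A. and Overton, M. L. (2012), Explicit solutions for root optimization of a polynomial family with one affine constraint, *IEEE Trans. Automat. Control* **57**, 3078–3089.
5. Burke, J. V., Lewis, A. S. and Overton, M. L. (2001), Optimizing matrix stability, *Proc. Amer. Math. Soc.* **129**, 1635–1642.
6. Burke, J. V., Lewis, A. S. and Overton, M. L. (2001), Optimal stability and eigenvalue multiplicity, *Found. Comput. Math.* **1**, 205–225.
7. Burke, J. V. and Overton, M. L. (2001), Variational analysis of the abscissa mapping for polynomials, *SIAM J. Control Optim.* **39**, 1651–1676.
8. Davies, E. B. (2007), Approximate diagonalization, *SIAM J. Matrix Anal. Appl.* **29**, 1051–1064.
9. Du, K. and Kearfott, R. B. (1994), The cluster problem in multivariate global optimization, *J. Global Optim.* **5**, 253–265.
10. Hansen, P., Jaumard, B. and Lu, S.-H. (1991), On the number of iterations of Piyavskii's global optimization algorithm, *Math. Oper. Res.* **16**, 334–350.
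11. Henrion, D. and Overton, M. L. (2006), Maximizing the closed loop asymptotic decay rate for the two-mass-spring control problem, arXiv:math/0603681.
12. Jansson, C. and Knüppel, O. (1995), A branch and bound algorithm for bound constrained optimization problems without derivatives, *J. Global Optim.* **7**, 297–331.
13. Kannan, R. and Barton, P. I. (2017), The cluster problem in constrained global optimization, *J. Global Optim.* **69**, 629–676.
14. Wechsung, A., Schaber, S. D. and Barton, P. I. (2014), The cluster problem revisited, *J. Global Optim.* **58**, 429–438.
15. Wolkowicz, H. and Styan, G. P. H. (1980), Bounds for eigenvalues using traces, *Linear Algebra Appl.* **29**, 471–506.
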